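\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ta}{\tilde a}
\newcommand{\tb}{\tilde b}
\newcommand{\tS}{\widetilde S}
\newcommand{\hf}{\widehat f}
\newcommand{\mE}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theom}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Effective Number of Parameters in Kernel Density Estimation by Completing the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the formula of Guglielmini, Volobouev and Trindade for the effective degrees of freedom (EDoF) of a kernel density estimate. The formula equates the sum of squared entries of an infinite sensitivity matrix with a double integral. We show that the sum and the integral are both the supremum of one quadratic functional: completing the square coefficient by coefficient gives the former, and completing it point by point gives the latter. No Parseval identity, change of variables, or series of functions is needed. The same argument covers discontinuous kernels, signed kernels, and infinite EDoF. As an application, the Hermite polynomial calculation of the asymptotic mean Kullback--Leibler divergence in the Gaussian case is reduced to a normal integral.
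\end{abstract}

\section{Introduction}

For a linear smoother, the role of the parameter count is played by a trace, one common choice being the sum of the squared entries of the smoothing matrix \citep{buja1989}. Kernel density estimation (KDE) does not come with such a matrix. \citet{loader1999} and \citet{mccloud2020} proposed sample based measures of its \emph{effective degrees of freedom} (EDoF). \citet{gvt2024}, henceforth GVT, constructed an infinite smoothing matrix at the population level, and their main theorem expresses the resulting EDoF as an explicit integral. The purpose of this paper is to prove that theorem with as little machinery as possible.

To fix notation, let $X$ have density $f$ and distribution function $F$ on a compact interval $[a,b]$, and let $x_1,\ldots,x_n$ be independent copies of $X$. For a Borel kernel $K(x,y)$, the KDE and its expectation are
\[
\hf(y)=\frac1n\sum_{i=1}^nK(x_i,y),\qquad f_K(y)=\int_a^bK(x,y)f(x)\,dx .
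\]
GVT impose two conditions on the kernel.
\begin{itemize}
\item[P1:] \emph{Normalization}. Each function $K(x,\cdot)$ has integral one.
\item[P2:] \emph{Finite displacement}. Smoothing carries functions supported on $[a,b]$ to functions supported on a finite interval $[\ta,\tb]$.
\end{itemize}
As they do, we take the integral in P1 to be accounted for by $[\ta,\tb]$. The kernel need not be continuous, non-negative, or of convolution type.

The identity in question has a history outside of density estimation. If $K\ge0$, then $K(x,y)f(x)$ is a bivariate density, and the integral found by GVT is its mean square contingency \citep{pearson1904}. \citet{lancaster1958} showed that this quantity, when finite, is the sum of the squared correlations between complete orthonormal systems on the two margins; see also \citet{renyi1959} and \citet{calmon2017}. Both this derivation and that of GVT rest on a Parseval identity in two variables.

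We start instead from the representation of a chi-squared divergence as the supremum of a quadratic functional \citep{broniatowski2006,nguyen2010}. It has been used to estimate the mean square contingency by least squares \citep{suzuki2009}, and \citet{bach2026} gives a recent account. Its restriction to polynomials is familiar, in an equivalent ratio form, from the low-degree method in hypothesis testing \citep[Props.~1.9 and 1.15]{kunisky2019}. The closest precedent for our polynomial step is \citet[Prop.~8.3]{wein2025}, whose proof likewise does not need a likelihood ratio to exist. None of these ingredients is ours. What we add is that they yield the theorem of GVT directly and in its full generality.

Section~\ref{sec:var} states the theorem and explains the argument, which Section~\ref{sec:conn} compares with the earlier ones. Section~\ref{sec:gauss} applies it to the Gaussian calculation of GVT. Proofs of the theorems are in the Appendix.

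\section{Effective Degrees of Freedom: Variational Version}\label{sec:var}

Let $\{P_k\}$ and $\{Q_j\}$ be the orthonormal polynomial sequences (OPS) for the weights $f$ on $[a,b]$ and $f_K$ on $[\ta,\tb]$, with $\deg P_k=\deg Q_k=k$ and $P_0=Q_0=1$. Write $D=[a,b]\times[\ta,\tb]$. The \emph{sensitivity matrix} of GVT has entries
\begin{equation}\label{eq:s}
s_{jk}=\iint_D K(x,y)Q_j(y)P_k(x)f(x)\,dy\,dx,\qquad j,k\ge0 .
\end{equation}
This definition presupposes that $f_K\ge0$, since $f_K$ serves as a weight, and that $Kf$ is integrable on $D$, since \eqref{eq:s} is to be a Lebesgue integral. Both are automatic if $K\ge0$.

Integrating first in $y$ gives $s_{0k}=\delta_{0k}$, and integrating first in $x$ gives $s_{j0}=\delta_{j0}$. With $\tS=(s_{jk})_{j,k\ge1}$, the EDoF is defined as
\begin{equation}\label{eq:nu}
\nu=\tr(\tS\tS^T)=\sum_{j,k\ge1}s_{jk}^2=\sum_{j,k\ge0}s_{jk}^2-1 .
\end{equation}

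The task is thus to turn a sum of squares into an integral of $K^2/f_K$. Both a square and such a quotient are instances of
\begin{equation}\label{eq:square}
\sup_{t\in\R}\,(2ut-wt^2)=\frac{u^2}{w},\qquad u\in\R,\quad w\ge0 .
\end{equation}
Here and below, $0/0=0$ and $u^2/0=\infty$ for $u\ne0$. This suggests maximizing
\begin{equation}\label{eq:J}
J(\varphi)=\iint_D\left\{2K(x,y)\varphi(x,y)-f_K(y)\varphi^2(x,y)\right\}f(x)\,dy\,dx .
\end{equation}
If $\varphi$ is a polynomial, we may choose each of its OPS coefficients separately, and \eqref{eq:square} produces the sum. If $\varphi$ is arbitrary, we may choose each of its values separately, and \eqref{eq:square} produces the integral. The two answers agree because polynomials are dense.

\begin{theom}[GVT, Theorem 1]\label{th:main}
Let $f$ be a density on a compact interval $[a,b]$, let $K$ satisfy P1 and P2, and let $\nu$ be defined by \eqref{eq:s} and \eqref{eq:nu}. Then, as an equality in $[0,\infty]$,
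\begin{equation}\label{eq:main}
\nu=\int_a^b\int_{\ta}^{\tb}\frac{K^2(x,y)}{f_K(y)}f(x)\,dy\,dx-1 .
\end{equation}
\end{theom}
\begin{proof}
Given in Appendix~\ref{app:main}.
\end{proof}

GVT also assume that the two OPS are complete; we do not need this as a hypothesis. The following remarks recover related statements of theirs, and are not used in the proof.

\begin{remark}
GVT also write $\nu=n\sum_{j\ge1}\V(b_j)$, where $b_j=\int Q_j\hf\,dy$. To see that this agrees with \eqref{eq:nu}, put $q_j(x)=\int_{\ta}^{\tb}K(x,y)Q_j(y)\,dy$, so that $b_j=n^{-1}\sum_iq_j(x_i)$. Our proof, applied in one variable to $\int(2q_j\varphi-\varphi^2)f\,dx$, gives $\sum_ks_{jk}^2=\E q_j^2(X)$. For $j\ge1$ this is $n\V(b_j)$, because $\E q_j(X)=s_{j0}=0$.
\end{remark}

\begin{remark}
GVT obtain three more sensitivity matrices by replacing $P_k(x)$ with $L_k(F(x))$, or $Q_j(y)$ with $L_j(F_K(y))$, or both. Here the $L_k$ are the orthonormal Legendre polynomials on $[0,1]$, and $F_K$ is the distribution function of $f_K$. Suppose that $K\ge0$, or that $f_K>0$ almost everywhere on $[\ta,\tb]$. The measure $\lambda$ of Appendix~\ref{app:main} is then absolutely continuous with respect to $f(x)f_K(y)\,dy\,dx$, so $F^{-1}(F(x))=x$ and $F_K^{-1}(F_K(y))=y$ hold $\lambda$-almost everywhere. Applying fact (W) of that appendix to the image of $\lambda$ shows that polynomials in the transformed variables are dense in $L^2(\lambda)$. The new systems are still orthonormal, so the same proof gives \eqref{eq:main} for all four matrices.
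\end{remark}

\section{Connections With Other Proofs}\label{sec:conn}

Write $g=K/f_K$, and let $\theta$ denote the double integral in \eqref{eq:main}. GVT state a bivariate Parseval identity for continuous functions. They use it to identify their four matrices with one another, map the problem to the unit square, and then apply the identity to $g$.

Continuity of $g$ is a real restriction, and it is not among the hypotheses of the theorem. It fails for the histogram kernel. It also fails for every non-negative convolution kernel of compact support. Indeed, take $a$ and $\ta$ to be the left endpoints of the supports of $f$ and $f_K$. If $y<\ta+\epsilon$ and $f_K(y)>0$, then $g(\cdot,y)$ has mean one under $f$ and vanishes for $x>a+\epsilon$. Its supremum is therefore at least $1/F(a+\epsilon)$, and $g$ is unbounded.

The shortest earlier argument that we know is that of \citet{lancaster1958}. If $g$ is square integrable with weight $f(x)f_K(y)$, then the $s_{jk}$ are its Fourier coefficients in the product basis, and Parseval's identity applies. This takes one sentence if that identity is quoted, but the quoted result is then the very statement to be proved. A complete proof along these lines has three parts:
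\begin{itemize}
\item[(i)] the density of polynomials;
\item[(ii)] the passage from density to Parseval's identity, which settles the case $\theta<\infty$;
\item[(iii)] a separate argument that $\theta=\infty$ forces $\nu=\infty$, for instance through the Riesz--Fischer theorem and the uniqueness of a signed measure on $D$ with given moments.
\end{itemize}
The last part cannot be omitted. For example, $f=1$ on $[0,1]$ and $K(x,y)=\frac12(y-x)^{-1/2}I(0<y-x<1)$ satisfy P1 and P2, but $f_K\le1$ and $\int K^2(x,y)\,dy=\infty$, so that $\theta=\infty$. For a signed kernel, $f_K$ can moreover vanish where $K$ does not, and then $g$ is not even defined.

Our proof retains (i), and replaces both (ii) and (iii) by \eqref{eq:square}. The reason this works can be seen from the relation
\begin{equation}\label{eq:ls}
\iint_D(g-\varphi)^2f(x)f_K(y)\,dy\,dx=\theta-J(\varphi),
\end{equation}
valid when $\theta<\infty$. The usual proof of Parseval's identity minimizes the left side. Maximizing $J$ is the same problem with the constant $\theta$ discarded. That constant is the only term which involves division by $f_K$, and without it there are no cases to distinguish.

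\section{Exact Calculations: Gaussian Density and Kernel}\label{sec:gauss}

Let $\phi(\cdot\,;\sigma)$ be the $N(0,\sigma^2)$ density, and take $f(x)=\phi(x;\sigma)$ and $K(x,y)=\phi(y-x;h)$, with $D=\R^2$. Then $f_K(y)=\phi(y;\tau)$, where $\tau^2=\sigma^2+h^2$. The asymptotic mean Kullback--Leibler divergence (AMKLD) that GVT evaluate in this setting is the sum of three terms,
\[
B=\int f\log\frac{f}{f_K}\,dy,\qquad V=\frac{\nu}{2n},\qquad BV=-\frac{\tr(\tS\tS^T\mE)}{2n},
\]
where $\mE$ has entries $\int(f_K-f)Q_jQ_k\,dy$ for $j,k\ge1$. (Their general definition replaces $B$ by a quadratic approximation, but their Gaussian theorem evaluates the exact term shown here.)

GVT find $BV$ by computing the diagonal of $\mE$ from the Hermite generating function and summing a double series. No individual matrix entry is actually needed. With $R(y)=\E K^2(X,y)/f_K^2(y)$, we show that
\begin{equation}\label{eq:two}
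\tr(\tS\tS^T)=\int Rf_K\,dy-1,\qquad \tr\{\tS\tS^T(I-\mE)\}=\int Rf\,dy-1 .
\end{equation}
Since $R$ is the exponential of a quadratic, both integrals are elementary.

\begin{theom}[GVT, Theorem 3]\label{th:gauss}
In the Gaussian setting above, with $r=h/\sigma$,
\[
B=\frac12\left\{\log(1+r^2)-\frac{r^2}{1+r^2}\right\},\qquad V=\frac1{2nr^2},
\]
and
\[
BV=\frac1{2nr^2}\left\{\frac{(1+r^2)^2}{\sqrt{(2+r^2)^2-1}}-1\right\}-\frac1{2n}.
\]
\end{theom}
\begin{proof}
Given in Appendix~\ref{app:gauss}.
\end{proof}

\section{Discussion}

We have identified $1+\nu$ with the supremum of the functional $J$, whose definition mentions no basis. This explains why different orthonormal systems lead to the same EDoF. It also gives a meaning to the truncated sums used in numerical work: $\sum_{j,k\le N}s_{jk}^2$ is the maximum of $J$ over polynomials of degree at most $N$ in each variable. When $\nu$ is finite, \eqref{eq:ls} shows that the truncation error is exactly the least squares error in approximating $K/f_K$ by such polynomials.

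The simplification concerns the EDoF formula and the Gaussian AMKLD formula. We have not addressed the central limit theorem of GVT for the plug-in EDoF, or the accuracy of AMKLD as an approximation to the expected Kullback--Leibler divergence.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{th:main}}\label{app:main}

We use one standard approximation fact.
\begin{itemize}
\item[(W)] For a finite Borel measure $\lambda$ on a compact rectangle, the polynomials are dense in $L^2(\lambda)$.
\end{itemize}
This is the Weierstrass theorem combined with the density of continuous functions \citep[Thm.~3.14]{rudin1987}.

Take $d\lambda=(|K|+f_K)f\,dy\,dx$ on $D$. The functional $J$ in \eqref{eq:J} is finite and continuous on $L^2(\lambda)$, by the Cauchy--Schwarz inequality and the bound
\[
|J(\varphi)-J(\psi)|\le\int|\varphi-\psi|\,(2+|\varphi+\psi|)\,d\lambda .
\]
By (W), its supremum over polynomials equals its supremum over $L^2(\lambda)$. We compute each.

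\emph{Coefficient by coefficient.} The polynomials are the finite sums $\varphi=\sum t_{jk}Q_j(y)P_k(x)$. By \eqref{eq:s} and orthonormality,
\begin{equation}\label{eq:Jpoly}
J(\varphi)=\sum_{j,k}\left(2s_{jk}t_{jk}-t_{jk}^2\right).
\end{equation}
By \eqref{eq:square} with $w=1$, the supremum is $\sum_{j,k\ge0}s_{jk}^2=1+\nu$.

\emph{Point by point.} By \eqref{eq:square} with $u=K$ and $w=f_K$, every $\varphi\in L^2(\lambda)$ satisfies $J(\varphi)\le\iint_D(K^2/f_K)f\,dy\,dx$. To approach this bound, put $\varphi_m=K/(f_K+|K|/m)$. Then $|\varphi_m|\le m$ and $f_K\varphi_m^2\le K\varphi_m$, so monotone convergence gives
\[
J(\varphi_m)\ \ge\ \iint_D\frac{K^2}{f_K+|K|/m}\,f\,dy\,dx\ \longrightarrow\ \iint_D\frac{K^2}{f_K}\,f\,dy\,dx\qquad(m\to\infty).
\]
The supremum is therefore this integral, and \eqref{eq:main} follows. \qed

\subsection{Proof of Theorem \ref{th:gauss}}\label{app:gauss}

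Rescaling $x$ and $y$ changes none of the three terms, so let $\sigma=1$, $h=r$, and $\tau^2=1+r^2$. The formula for $B$ follows from $\log\{f(y)/f_K(y)\}=\log\tau-y^2r^2/(2\tau^2)$ and $\E X^2=1$.

\emph{The integrals.} Since $\phi^2(z;r)=\phi(z;r/\sqrt2)/(2\sqrt\pi\,r)$, convolution with $f$ gives $\E K^2(X,y)=\phi(y;\sqrt{1+r^2/2})/(2\sqrt\pi\,r)$. Hence
\[
R(y)=\frac{1+r^2}{r\sqrt{2+r^2}}\,e^{cy^2},\qquad c=\frac1{(1+r^2)(2+r^2)} .
\]
Now use $\int e^{cy^2}\phi(y;v)\,dy=(1-2cv^2)^{-1/2}$, with $v=\tau$ and with $v=1$, to obtain
\begin{equation}\label{eq:ints}
\int Rf_K\,dy=1+\frac1{r^2},\qquad\int Rf\,dy=\frac{(1+r^2)^{3/2}}{r^2\sqrt{3+r^2}} .
\end{equation}

\emph{The first trace.} Appendix~\ref{app:main} used compactness only to ensure that the polynomials form a dense subspace of $L^2(\lambda)$. This remains true here, where $\lambda$ is the sum of two bivariate normal laws. Indeed, if $\psi\in L^2(\lambda)$ is orthogonal to all polynomials, then expanding the exponential gives $\int\psi\,e^{i(sx+ty)}d\lambda=0$ for all real $s$ and $t$. (The partial sums are dominated by the integrable function $|\psi|e^{|sx|+|ty|}$.) Uniqueness of Fourier transforms then forces $\psi=0$. Thus \eqref{eq:main} holds, and it is the first identity in \eqref{eq:two}. In particular $\nu=1/r^2$, which gives $V$.

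\emph{The second trace.} Let $g=K/f_K$ and $g_N=\sum_{j,k=0}^Ns_{jk}Q_j(y)P_k(x)$. By \eqref{eq:ls}, \eqref{eq:Jpoly} and \eqref{eq:main},
\[
\iint(g-g_N)^2f(x)f_K(y)\,dy\,dx=1+\nu-\sum_{j,k=0}^Ns_{jk}^2\longrightarrow0 .
\]
Because $f\le\tau f_K$, we also have $g_N\to g$ in mean square with weight $f(x)f(y)$. The matrix $M=I-\mE$ has entries $M_{jl}=\int Q_jQ_lf\,dy$, so the same inequality gives $0\le M\le\tau I$. Since $g_N-1=\sum_{j,k=1}^Ns_{jk}Q_jP_k$, orthonormality of the $P_k$ yields
\[
\iint(g_N-1)^2f(x)f(y)\,dy\,dx=\sum_{j,k,l=1}^Ns_{jk}s_{lk}M_{jl}.
\]
Let $N\to\infty$. The right side tends to $\tr(\tS\tS^TM)$, because $M$ is bounded and the entries of $\tS$ are square summable. The left side tends to $\iint(g-1)^2f(x)f(y)\,dy\,dx$. This equals $\int Rf\,dy-1$, because $\int gf\,dx=1$ and $\int g^2f\,dx=R(y)$. The second identity in \eqref{eq:two} is proved.

Subtracting the two identities in \eqref{eq:two} gives $2n\,BV=\int Rf\,dy-\int Rf_K\,dy$. The stated formula now follows from \eqref{eq:ints} and $(2+r^2)^2-1=(1+r^2)(3+r^2)$. \qed

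\end{document}
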